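# Approximating Redistricting Tail Probabilities on Grids with Any Number of Districts

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based tests for gerrymandering estimate the probability that a random plan gives a party at least a given number of seats. They are now applied to legislatures with hundreds of districts, although published sampling guarantees for grids require time exponential in the number of districts $D$. We show that these probabilities can be approximated on the exponential scale in quasi-polynomial time for every $D$. The result covers the spanning tree distribution on a near-square grid with comparable unit populations, a fixed positive population tolerance, sufficiently many units per district, and bounded district-level scores. Districts may have a fixed number of seats, or a bounded variable number whose average is separated from both extremes. For any fixed $\delta>0$, our algorithm estimates every tail probability within a factor $e^{\delta D}$, up to a shift of $\delta D$ seats and an exponentially small additive error. It also draws balanced plans from a distribution whose density relative to the target is at most $e^{\delta D}$. The proof shows that, at this accuracy, the target is determined by separate calculations on small geographic clusters. Finally, attaining $\delta=D^{-\gamma}$ for the tail probabilities is NP-hard for every fixed $\gamma>0$.

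***Keywords*** redistricting simulation • spanning tree distribution • multi-member districts • approximation algorithms

## 1 Introduction

An enacted districting plan is commonly judged by its position in an ensemble of alternatives. The analyst fixes a distribution over legal plans, often weighting each plan by the spanning tree counts of its districts. The reported evidence is the probability that a random plan favors a party at least as much as the enacted one. This probability is estimated by Markov chain Monte Carlo (MCMC; DeFord et al., 2021) or by Sequential Monte Carlo (SMC; McCartan and Imai, 2023). O'Sullivan et al. (2026) extend SMC to multi-member districts and combine it with MCMC to analyze a chamber of 203 districts. Their convergence theorems let the number of particles grow on a fixed map, and leave open how the necessary computation grows with the number of districts $D$.

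Running time guarantees are available when $D$ is small. Following Charikar et al. (2022), Cannon et al. (2024) proved that rejection sampling takes polynomial time on grids for fixed $D$. However, $D$ appears in the exponent; see Akitaya et al. (2026) for a recent account. The tests of Chikina et al. (2017) are valid without any mixing assumption, but they compare a plan with its neighbors along a Markov chain and do not estimate its tail probability.

In this paper, we give an approximation scheme for grids with a fixed positive population tolerance that applies to every $D$. Assumption 2.1 lists the precise conditions. Let $m^2$ denote the average number of geographic units in a district.

First, we prove a locality theorem. Divide the map into clusters, each large enough for about $(\delta^{-1}\log m)^{O(1)}$ districts. Up to errors of size $\delta D$ in the exponent and in the number of seats, the tail probabilities are determined by the weights of partial plans in the separate clusters. This approach is suggested by two features of O'Sullivan et al. (2026). They assign target weights to partial plans, and they simulate Dublin separately from the rest of Ireland.

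Second, we use locality to estimate the normalizing constant and the tail probabilities, and to generate balanced plans. For fixed accuracy and bounded scores, the running time is polynomial in $D$ and quasi-polynomial in $m$. We assume neither mixing of a Markov chain nor decay of correlations under the target.

Finally, we show that it is NP-hard to improve the error $\delta D$ for tail probabilities to $D^{1-\gamma}$, even with equal unit populations and a 5% tolerance. Earlier hardness results concern other tasks, such as uniform sampling on planar graphs (Najt et al., 2019) and finding a fair plan (Kueng et al., 2019).

Decomposition is a classical route to approximation schemes on planar graphs (Baker, 1994). Goldberg et al. (2015) use it for the log partition function of a spin system, with an error proportional to the number of vertices. Our error must be proportional to the number of districts, which is smaller by a factor $m^2$. We therefore cannot afford to force district boundaries along the straight sides of the clusters. Moreover, the territory left between clusters must be divided into exactly the right number of balanced districts. Our main technical step does this by changing very few edges of a spanning forest.

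The result concerns computational complexity, and its constants are far too large for practical use. Its accuracy is weaker than the total variation accuracy available for fixed $D$, and it does not give a convergence rate for existing SMC or MCMC software.

## 2 The Problem Formulation

### 2.1 Setup

We use the redistricting schemes $(G,D,S,[d^-,d^+])$ of O'Sullivan et al. (2026). The map is a graph $G=(V,E)$ whose vertices have positive populations. Let $P=\mathrm{pop}(V)/S$ and $P^\pm=(1\pm\varepsilon)P$. A *balanced district* $(G_k,s_k)$ is a connected induced subgraph together with an integer number of seats $s_k\in[d^-,d^+]$ such that
$$s_kP^-\le \mathrm{pop}(G_k)\le s_kP^+ .$$
A *plan* $\xi$ is an unordered partition of $V$ into $D$ balanced districts with $S$ seats in total.

**Assumption 2.1 (Grid Schemes).** The constants $\varepsilon\in(0,1/2]$ and $K\ge1$ are fixed, and the following hold.

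1. $G$ is a rectangular grid whose side lengths are within a factor 2 of each other.
2. The populations of any two vertices are within a factor $K$ of each other.
3. $1\le d^-\le d^+\le K$, and either $d^-=d^+=S/D$ or $d^-+\varepsilon\le S/D\le d^+-\varepsilon$.
4. $m=\sqrt{|V|/D}$ exceeds a sufficiently large constant $m_0(\varepsilon,K)$.

### 2.2 Target Distribution

Let $\tau(\cdot)$ count spanning trees. We consider the target with compactness parameter $\rho=1$,
$$\pi(\xi)=\frac1Z\,e^{-J(\xi)}\prod_{k=1}^D\tau(G_k),\qquad J(\xi)=\sum_{k=1}^D J(G_k,s_k).$$
The statistic of interest is $h(\xi)=\sum_k h(G_k,s_k)$, and its tail probability is
$$p(t)=\pi\{\xi:h(\xi)\ge t\}.$$
For an integer $A\ge1$, we assume that $|J(G_k,s_k)|\le A$ and $h(G_k,s_k)\in\{0,\dots,A\}$. The two functions are otherwise arbitrary. For example, $h$ may count the seats that a party wins under any district-level electoral rule and any geographic distribution of votes.

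Running times count arithmetic operations, random draws, and evaluations of $J$ and $h$. The letter $C$ denotes constants that depend only on $\varepsilon$ and $K$.

## 3 The Proposed Algorithm

### 3.1 The Overview of the Algorithm

The algorithm draws weighted partial plans independently in each cluster. It selects one from each cluster so that the totals of districts, seats and area are nearly correct. It then completes their union to a plan.

**Theorem 3.1 (Approximation for Any Number of Districts).** *Suppose Assumption 2.1 holds, let $J$, $h$ and $A$ be as in Section 2.2, and let $\delta\in(0,1)$. There is a randomized algorithm with running time at most*
$$|V|^{C}\exp\{C(A\delta^{-1}\log m)^{200}\}$$
*that has the following properties.*

*(a) With probability at least $0.99$, it returns $\hat Z$ and $\hat p$ such that $|\log\hat Z-\log Z|\le\delta D$ and, for all $t$,*
$$e^{-\delta D}p(t+\delta D)-e^{-AD}\ \le\ \hat p(t)\ \le\ e^{\delta D}p(t-\delta D)+e^{-AD}. \tag{1}$$

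*(b) With probability at least $0.99$, it returns a plan. Conditional on its doing so, the law $\nu$ of that plan satisfies $\nu(\xi)\le e^{\delta D}\pi(\xi)$ for every $\xi$. In particular, $\mathrm{KL}(\nu\,\|\,\pi)\le\delta D$.*

The proof is in Appendix A.7. Rearranging (1) gives upper and lower confidence bounds for $p(t)$, and the additive error can be reduced by increasing $A$. The running time is quasi-polynomial whenever $A$ and $1/\delta$ are polylogarithmic in $|V|$. For fixed $A$ and $\delta$, it is polynomial when $\log m\le(\log D)^{1/200}$.

### 3.2 Partial Plans and Locality

For a sufficiently large constant $C_*=C_*(\varepsilon,K)$, set
$$\ell=\log m,\qquad M=\lceil C_*A\ell/\delta\rceil,\qquad \eta=M^{-8},\qquad W=M^{81},\qquad L=M^{90}.$$
Distances and diameters use the $\ell_\infty$ metric of $\mathbb Z^2$. Fix $r=\lfloor m/C\rfloor$, with $C$ so large that
$$\text{every vertex set of diameter at most }40r\text{ has population at most }\varepsilon P/4. \tag{2}$$
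Divide the rows and the columns of $G$ into intervals with lengths in $[r,2r)$. The products of these intervals are *cells*, and there are at most $CD$ of them.

Suppose now that $D\ge M^{190}$. Group the cells in the same way into rectangular *clusters* with between $L$ and $2L$ cells per side. The cells of a cluster form concentric *rings*, numbered from the outside. Deleting the first $W$ rings leaves the *core* of the cluster.

A *plan forest* is a plan together with a spanning tree of each district. We view it as a forest whose components are labeled by their seats. Any forest $F$ with labeled districts has values $J(F)$ and $h(F)$, obtained by summing over those districts, and *weight* $e^{-J(F)}$. Thus $Z$ is the total weight of the plan forests.

**Definition 3.1 (Partial Forest).** Let $H$ be a cluster or a rectangular union of clusters. A *partial forest* of $H$ is a spanning forest $F$ with the following properties.

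1. One unlabeled component, the *remainder*, contains every vertex outside the cores.
2. Every other component is labeled and spans a balanced district.
3. If a core contains a district, then every component of the restriction of $F$ to that core has population at most $d^+P^+$.

The *type* of $F$ records its number of districts, their total seats, their total number of vertices, and $h(F)$. A type is *$\alpha$-complete* if its first three entries lie in $[(1-\alpha)D,D]$, $[(1-\alpha)S,S]$ and $[(1-\alpha)|V|,|V|]$, respectively.

For a cluster $B$, let $z_B(u)$ be the total weight of its partial forests of type $u$, divided by $\tau(B)$. Define
$$z(t)=\frac{Z\,p(t)}{\tau(G)},\qquad z_\alpha(t)=\sum_{(u_B)}\ \prod_B z_B(u_B). \tag{3}$$
The sum is over choices of one type per cluster for which $\sum_Bu_B$ is $\alpha$-complete and has last entry at least $t$. In $z_\alpha$, the clusters interact only through these four totals.

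**Theorem 3.2 (Locality).** *Under the conditions of Theorem 3.1, if $D\ge M^{190}$, then for all $t$,*
$$z(t)\le e^{D/M}z_{\eta/2}(t-D/M)+e^{-M^3D},\qquad z_\eta(t)\le e^{D/M}\bigl\{z(t-D/M)+e^{-M^3D}\bigr\}.$$

The proof is in Appendix A.6. The additive terms are negligible relative to $z(0)$, which is at least $e^{-M^2D}$ by Proposition A.1.

### 3.3 The Sampling Procedure

We estimate $z_B$ by importance sampling in the linking edge space of Autry et al. (2021), which O'Sullivan et al. (2026) also use. Write $B/F$ for the multigraph obtained by contracting the components of $F$. Let $d=d^+-d^-+1$, and let $k_B=\lfloor2K^2|B|/m^2\rfloor$, which bounds the number of districts that fit in $B$. The *trace* of a partial forest on a core consists of its edges and labeled districts inside that core.

**Algorithm 1** (for $D\ge M^{190}$).

1. In each cluster $B$, make $N=|V|\lceil e^{M^{200}}\rceil$ independent draws as follows. Draw a uniform spanning tree and a uniform $k\in\{0,\dots,k_B\}$. Delete $k$ uniformly chosen tree edges. Assign uniform seat labels to the $k$ components that do not contain a fixed corner of $B$.
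2. Give each draw $F$ the importance weight
$$\omega(F)=\mathbf 1\{F\text{ is a partial forest}\}\;e^{-J(F)}\,\frac{(k_B+1)\binom{|B|-1}{k}d^k}{\tau(B/F)}.$$
Let $\hat z_B(u)$ be $1/N$ times the sum of $\omega$ over the draws of type $u$.
3. Compute $\hat z(t)$ by substituting $\hat z_B$ for $z_B$ in $z_\eta(t)$. Return $\hat Z=\tau(G)\hat z(0)$ and $\hat p(t)=\hat z(t)/\hat z(0)$. Report failure if $\hat z(0)=0$.
4. Select one draw per cluster, with probability proportional to the product of their importance weights, subject to their total type being $\eta$-complete.
5. Draw a uniform partial forest of $G$ with the selected traces. If it is regular (Definition A.1), return its completion (Proposition A.2). Otherwise, return no plan.

Steps 3 and 4 use dynamic programming over the four totals. Step 5 draws a uniform spanning tree of a minor of $G$. When $D<M^{190}$, importance sampling on the whole map is already fast enough, as shown in Appendix A.7.

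## 4 Extensions

### 4.1 Expected Seats

Let $\pi_\beta$ be the target with $J$ replaced by $J-\beta h$.

**Corollary 4.1 (Ensemble Means).** *Under the conditions of Theorem 3.1, for any $\beta\in[-1,1]$ one can compute an interval in time $|V|^C\exp\{(A\delta^{-1}\log m)^C\}$ such that the following holds with probability at least $0.97$. The interval contains $\mathbb E_{\pi_\beta}h$, and its length is at most $\delta D$ unless $\beta$ lies in a deterministic set of Lebesgue measure at most $\delta$.*

The proof is in Appendix A.8. The interval is valid at $\beta=0$, although we do not prove that it is short at that particular value.

### 4.2 Limits on Accuracy

Suppose each vertex has a rational vote margin, and let $h(G_k,1)$ indicate that the total margin of $G_k$ is positive.

**Theorem 4.1 (Hardness of Higher Accuracy).** *Fix $\gamma>0$. It is NP-hard to compute $\hat p$ satisfying (1) for this statistic with $\delta=D^{-\gamma}$ and $A=\lceil\log|V|\rceil^3$. This holds for square grids with unit populations, single-member districts, $\varepsilon=1/20$ and $J=0$.*

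The proof is in Appendix A.9. On these instances, Theorem 3.1 attains any inverse polylogarithmic $\delta$ in quasi-polynomial time. No inverse power of $D$ is attainable in such time unless every problem in NP has a randomized quasi-polynomial algorithm.

## 5 Conclusion

For the grid schemes studied here, a large number of districts does not prevent one from determining how extreme a seat count is on the exponential scale. The necessary information lies in clusters whose number of districts depends only on the accuracy, the score bound and $\log m$.

Several questions remain. Removing the dependence of the cluster size on $m$ would give polynomial time at every resolution. Our completion argument uses a positive tolerance and the geometry of the grid, so exact balance, administrative boundary constraints and irregular maps need further work. Sampling with small total variation error for large $D$ also remains open.

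## References

Aizenman, M., Burchard, A., Newman, C. M., and Wilson, D. B. (1999). Scaling limits for minimal and random spanning trees in two dimensions. *Random Structures & Algorithms* 15.

Akitaya, H. A., Cannon, S., Herschlag, G., Schoenbach, G., Tapp, K., and Tucker-Foltz, J. (2026). The balanced up-down walk. arXiv:2602.11993.

Autry, E., Carter, D., Herschlag, G., Hunter, Z., and Mattingly, J. C. (2021). Metropolized multiscale forest recombination for redistricting. *Multiscale Modeling & Simulation* 19.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41.

Cannon, S., Pegden, W., and Tucker-Foltz, J. (2024). Sampling balanced forests of grids in polynomial time. *STOC*.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods* 3.

Charikar, M., Liu, P., Liu, T., and Vuong, T.-D. (2022). On the complexity of sampling redistricting plans. arXiv:2206.04883.

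Chikina, M., Frieze, A., and Pegden, W. (2017). Assessing significance in a Markov chain without mixing. *PNAS* 114.

Curtis, E. B., Ingerman, D., and Morrow, J. A. (1998). Circular planar graphs and resistor networks. *Linear Algebra and its Applications* 283.

DeFord, D., Duchin, M., and Solomon, J. (2021). Recombination: A family of Markov chains for redistricting. *Harvard Data Science Review* 3.

Dolev, D., Karplus, K., Siegel, A., Strong, A., and Ullman, J. D. (1981). Optimal wiring between rectangles. *STOC*.

Feder, T. and Mihail, M. (1992). Balanced matroids. *STOC*.

Fomin, S. (2001). Loop-erased walks and total positivity. *Transactions of the AMS* 353.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Goldberg, L. A., Jerrum, M., and McQuillan, C. (2015). Approximating the partition function of planar two-state spin systems. *Journal of Computer and System Sciences* 81.

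Kueng, R., Mixon, D. G., and Villar, S. (2019). Fair redistricting is hard. *Theoretical Computer Science* 791.

Lyons, R. (2003). Determinantal probability measures. *Publications Mathématiques de l'IHÉS* 98.

McCartan, C. and Imai, K. (2023). Sequential Monte Carlo for sampling balanced and compact redistricting plans. *Annals of Applied Statistics* 17.

Najt, E., DeFord, D., and Solomon, J. (2019). Complexity and geometry of sampling connected graph partitions. arXiv:1908.08881.

O'Sullivan, P., Imai, K., and McCartan, C. (2026). Generalized Sequential Monte Carlo sampling for redistricting simulation. arXiv:2603.22188.

Pach, J. and Wenger, R. (2001). Embedding planar graphs at fixed vertex locations. *Graphs and Combinatorics* 17.

## Appendix A: Proofs

### A.1 General Definitions and Results

In Sections A.1–A.6, the constants $C$ and the constants in $O(\cdot)$ do not depend on $C_*$. We choose $m_0$ and $C_*$ last. In particular, $r\ge100$, and $M$ exceeds any required multiple of $A\ell+\log M$.

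Assumption 2.1 implies that a balanced district has between $m^2/(2K^2)$ and $2K^2m^2$ vertices. We often use that an $n$-element set has at most $(en/q)^q$ subsets of size at most $q$, for $1\le q\le n$. We also use two published results.

* **All-minors matrix tree theorem** (Chaiken, 1982). Let $X,Y$ be disjoint sets of $k$ vertices. Consider the spanning forests with $k$ components, each containing one vertex of $X$ and one of $Y$. Up to an overall sign, the Laplacian minor with rows $X$ and columns $Y$ deleted is the sum over these forests of the sign of the induced matching.
* **Monotonicity** (Feder and Mihail, 1992; Lyons, 2003). If some vertices of a connected graph are identified, the uniform spanning tree of the resulting graph is stochastically dominated, as a set of edges, by that of the original graph.

### A.2 Decoupling the Clusters

Let $Q$ be a grid with columns $0,\dots,w$ and $n$ rows, where $w\ge1$. Let $\Delta$ be its Laplacian. Equip the zero-sum vectors on $Q$ with the inner product $\langle f,g\rangle=f^{\top}\Delta^{+}g$. Let $E_0$ and $E_w$ be the subspaces supported on the first and last columns.

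**Lemma A.1 (Angles Across a Rectangle).** *The cosines $\sigma_1\ge\dots\ge\sigma_{n-1}$ of the principal angles between $E_0$ and $E_w$ satisfy $\sigma_q\le1/\cosh(qw/n)$. On either subspace, $\langle f,f\rangle\le n^2\|f\|_2^2/4$.*

*Proof.* The path with $n$ vertices has orthonormal zero-sum Laplacian eigenvectors $\phi_q$ with eigenvalues $\lambda_q=4\sin^2(\pi q/2n)$, for $1\le q<n$. Define $\theta_q>0$ by $2\cosh\theta_q=2+\lambda_q$. Then $\sinh(\theta_q/2)\ge q/n$, so $\theta_q\ge q/n$.

Separation of variables gives $\Delta^+(\mathbf 1_0\otimes\phi_q)=g_q\otimes\phi_q$, where
$$g_q(x)\propto\cosh\{\theta_q(w-x+1/2)\},\qquad g_q(0)\le1/\lambda_q\le n^2/4.$$
Different modes are orthogonal. The cosine for mode $q$ is $g_q(w)/g_q(0)\le1/\cosh(\theta_qw)$. The stated bounds decrease in $q$, so they remain valid after sorting. ∎

**Lemma A.2 (Decoupling).** *Let $H_1,H_2$ be disjoint multigraphs that share no edge with $Q$. Suppose $H_1$ meets $Q$ only in its first column and $H_2$ only in its last. Then, for some $\theta\in[0,3n/w]$,*
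$$\tau(Q)\,\tau(H_1\cup Q\cup H_2)=e^{-\theta}\,\tau(H_1\cup Q)\,\tau(Q\cup H_2).$$

*Proof.* Describe an identification $\alpha$ of vertices of $Q$ by an acyclic family of pairs $(x,y)$. Let $\Gamma_\alpha$ be the Gram matrix of the vectors $\mathbf 1_x-\mathbf 1_y$. If each pair is joined by an edge of conductance $a$, the weighted tree count is $\tau(Q)\det(\mathrm{Id}+a\Gamma_\alpha)$. Comparing leading coefficients in $a$ gives $\tau(Q/\alpha)=\tau(Q)\det\Gamma_\alpha$.

If $\alpha$ acts on the first column and $\beta$ on the last, it follows that
$$\frac{\tau(Q)\,\tau(Q/\alpha/\beta)}{\tau(Q/\alpha)\,\tau(Q/\beta)}=\prod_q(1-\tilde\sigma_q^2).$$
Here the $\tilde\sigma_q$ are the principal cosines between a subspace of $E_0$ and a subspace of $E_w$, so $\tilde\sigma_q\le\sigma_q$. The product is at most 1. Its negative logarithm is at most
$$-2\sum_{q\ge1}\log\tanh(qw/n)\le-\frac{2n}{w}\int_0^\infty\log\tanh x\,dx=\frac{\pi^2n}{4w}.$$

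A spanning tree restricts on $H_1$ and $H_2$ to forests whose components all meet $Q$. These forests induce identifications $\alpha$ and $\beta$, and they have $\tau(Q/\alpha/\beta)$ extensions to a spanning tree. Summing over the pairs of forests proves the lemma. ∎

Fix a trace on each core. For a rectangular union of clusters $H$, form $H^*$ by deleting the vertices of the districts, contracting the other edges of the traces, and deleting all remaining edges inside the cores. Then $\tau(H^*)$ counts the partial forests of $H$ with these traces.

**Corollary A.1 (Factorization).** *If $D\ge M^{190}$, then for every choice of traces,*
$$\frac{\tau(G^*)}{\tau(G)}=e^{O(D/L)}\prod_B\frac{\tau(B^*)}{\tau(B)}.$$

*Proof.* Split $H$ into $H'$ and $H''$ along a line of length $n$ between clusters. Let $Q'$ and $Q''$ be the strips of $r+1$ columns, or rows, on the two sides of this line. They avoid the cores. Let $\bar Q$ be the rectangle that they form together. Applying Lemma A.2 to $Q'$ and then to $Q''$ gives
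$$\tau(H^*)\,\tau(Q')\,\tau(Q'')=e^{O(n/r)}\,\tau(H'^*)\,\tau(H''^*)\,\tau(\bar Q).$$
Divide by the same identity without stars. Repeat along all vertical lines between clusters, and then along the horizontal ones. These lines have total length at most $2|V|/(Lr)$, and $|V|/r^2\le CD$. ∎

### A.3 Regular Forests

For each power of two $w\le m$, consider the sets
$$G\cap\bigl([aw,(a+1)w]\times[bw,(b+5)w]\bigr),\qquad a,b\in\mathbb Z,$$
that have $w+1$ columns. These sets, and their analogues with the coordinates exchanged, are the *test rectangles* of scale $w$. For a forest $F$, let $X_Q(F)$ be the largest number of vertex-disjoint paths of $F$ in $Q$ that join the two sides at distance $w$. For a large absolute constant $C_0$, put
$$Y_Q=X_Q^2\,\mathbf 1\{X_Q\ge C_0\ell\},\qquad \mathcal E(F)=\sum_QY_Q(F).$$

**Definition A.1 (Regular Forest).** A spanning forest $F$ of $G$ is *regular* if $\mathcal E(F)\le M^4D$.

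Crossing estimates with a quadratic exponent go back to Aizenman et al. (1999). We derive the version that we need from the determinant for planar connections, in the manner of Curtis et al. (1998) and Fomin (2001).

**Lemma A.3 (Irregular Forests Are Rare).** *A uniform spanning tree $T$ of $G$ satisfies $\mathbb E\exp\{\mathcal E(T)/(C\ell)\}\le e^D$. The irregular plan forests, together with the irregular partial forests having at most $D$ districts, have total weight at most $\tau(G)e^{-M^3D}$.*

*Proof.* First take a uniform spanning tree of a test rectangle $Q$ with $n\le6w$ rows. Suppose it has $k\ge2$ disjoint crossings, with endpoints $x_1,\dots,x_k$ and $y_1,\dots,y_k$ in order along the two sides. Deleting $k-1$ edges separates the crossings. This gives a forest whose components each contain one $x_i$ and one $y_j$.

By planarity, every such forest matches $x_i$ with $y_i$. The all-minors theorem therefore counts these forests without cancellation. Jacobi's complementary minor identity, applied to $\Delta+a\,\mathrm{Id}$ as $a\downarrow0$, expresses their number as
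$$\tau(Q)\,\Bigl|\det\bigl(\langle\mathbf 1_{x_i}-\mathbf 1_{x_k},\,\mathbf 1_{y_j}-\mathbf 1_{y_k}\rangle\bigr)_{i,j<k}\Bigr|\le\tau(Q)\,(kn^2)^{k-1}\prod_{q<k}\sigma_q ,$$
where the inequality follows from Lemma A.1. There are at most $n^{2k}$ choices of endpoints, and each forest arises from at most $|E(Q)|^{k-1}$ trees. Since $k\le n\le6m$ and $\sigma_q\le2e^{-q/6}$,
$$\Pr(X_Q\ge k)\le m^{Ck}e^{-k(k-1)/12}\le e^{-k^2/20}\qquad(k\ge C_0\ell).$$

Now condition $T$ on its edges outside $Q$. Its restriction to $Q$ is then a uniform spanning tree of $Q$ with some vertices identified. By monotonicity, the conditional expectation of $e^{Y_Q/40}$ is at most
$$1+\sum_{k\ge C_0\ell}e^{-k^2/40}\le1+m^{-2}.$$
The test rectangles split into $C\ell$ families of disjoint rectangles. Each family has at most $|V|=Dm^2$ members, so successive conditioning gives $\mathbb E\exp\{\sum Y_Q/40\}\le e^D$ within a family. Hölder's inequality proves the first claim.

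Adding edges cannot decrease $\mathcal E$. Hence every forest in the second claim is obtained from an irregular tree by deleting at most $D$ edges and assigning labels. The total weight is at most
$$\tau(G)\,e^{D-M^4D/(C\ell)}\,(em^2)^D\,(K+1)^{D+1}e^{AD}\le\tau(G)e^{-M^3D}.\qquad∎$$

A *request* is a pair $(v,s)$ with $v\in V$ and $0<s\le m$. A vertex set *blocks* the request if it meets every connected subgraph of $F$ that has diameter at least $s$ and contains a vertex within distance $2s$ of $v$.

**Lemma A.4 (Blocking Sets).** *Any $R$ requests can be blocked by a set of at most $C(R\ell+\sqrt{R\,\mathcal E(F)})$ vertices, computable in polynomial time. In this bound, the sum defining $\mathcal E$ may be restricted to the test rectangles that, for some request $(v,s)$, have scale at most $s$ and come within distance $3s$ of $v$.*

*Proof.* If $s<8$, take all vertices within distance $2s$ of $v$. Otherwise, choose a power of two $w\in(s/8,s/4]$. A subgraph to be blocked contains a path that starts within distance $2s$ of $v$ and reaches distance $2w$ from its start. Stopped at that point, the path crosses a test rectangle of scale $w$. There are at most $C$ candidate rectangles.

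By Menger's theorem, $X_Q$ vertices meet all crossings of $Q$. Take one such set for each distinct rectangle needed. Then apply $X_Q\le C_0\ell+\sqrt{Y_Q}$ and the Cauchy–Schwarz inequality. ∎

To *cut $F$ along* a family of requests is to delete all its edges at the blocking vertices. The resulting components are called *pieces*. For each request $(v,s)$, any piece that comes within distance $2s$ of $v$ has diameter less than $s$.

### A.4 Assembling Districts from Pieces

A *track* is a sequence of connected vertex sets, called *seeds*, together with paths, called *connectors*, that join consecutive seeds. Each seed lies in one cell. Consecutive seeds lie in adjacent cells, and their connector lies in those two cells. We require distance at least $r/10$ between any two seeds, between any two connectors, and between a connector and any seed other than its two ends.

Every self-avoiding path of cells carries a *standard track*. Its seed in a cell consists of the vertices at distance more than $r/4$ from the complement of that cell in $\mathbb Z^2$. Its connectors run between the seeds along the center lines of the cells.

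**Lemma A.5 (Tiles).** *Let $\Omega'\subseteq\Omega$ be unions of cells, and consider tracks in $\Omega$ such that every cell of $\Omega'$ contains a seed. Suppose that every piece meeting $\Omega$ has diameter less than $r/10$, and that no piece meets two tracks. Let $U$ be the union of the pieces that meet a track or $\Omega'$.*

*Then $U$ can be partitioned into connected unions of pieces, called tiles, one containing each seed. Each tile lies within distance $11r$ of the cell of its seed. Consecutive tiles of a track are adjacent.*

*Proof.* Start each tile with the pieces that meet its seed. Next, proceed along each connector, adding each unassigned piece to the tile of the preceding vertex. Only the two end tiles meet that connector, so they become adjacent. Each tile now lies within distance $2.1r$ of its cell.

Divide the cells of $\Omega'$ into four classes by the parities of their coordinates, and process the classes in turn. Within a cell, repeatedly add an unassigned piece to a tile that it adjoins through an edge of that cell. This exhausts the cell, which is connected and contains a seed. No piece meets two cells of one class, so each round extends a tile by distance at most $2.1r$. ∎

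**Lemma A.6 (Dividing a Sequence of Tiles).** *Consider disjoint connected sets, each adjacent to the next and each of population at most $\varepsilon P/4$. Let $y$ be their total population. Suppose the positive integers $k,s$ satisfy $d^-k\le s\le d^+k$ and $|y/s-P|\le\varepsilon P/2$. Then the sets can be grouped into $k$ balanced districts with $s$ seats in total.*

*Proof.* Choose integers $s_1,\dots,s_k\in[d^-,d^+]$ with sum $s$. End district $i$ when the cumulative population first reaches $(s_1+\dots+s_i)y/s$. Its population is within $\varepsilon P/4$ of $s_iy/s$, so it is balanced. ∎

**Proposition A.1 (Lower Bound on the Normalizing Constant).** *For every $D$, Assumption 2.1 implies*
$$Z/\tau(G)\ge e^{-(A+C\ell^2)D}\ge e^{-M^2D}.$$

*Proof.* By Lemma A.3, at least half of the spanning trees have $\mathcal E\le C\ell D$. Cut such a tree along $CD$ requests so that all pieces have diameter less than $r/10$. This deletes at most $C\ell D$ edges.

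Apply Lemma A.5 to a single standard track that snakes through all cells. By (2) and Lemma A.6, its tiles can be grouped into a plan. Joining the pieces within each district adds at most $C\ell D$ edges. Each resulting plan forest has weight at least $e^{-AD}$ and arises from at most $(2em^2)^{C\ell D}$ trees. ∎

### A.5 Completing a Partial Forest

In this section and the next, $D\ge M^{190}$. Call two labeled forests *close* if their edge sets differ in at most $CD/M^2$ edges, and all but $CD/M^2$ districts of each occur in the other with the same vertex set and label. The constant is chosen large enough for the two propositions below.

**Proposition A.2 (Completion).** *Every regular $\eta$-complete partial forest $F$ of $G$ is close to a plan forest, which can be computed in polynomial time.*

The unfinished territory may reach between the existing districts through narrow passages. Near a suitably chosen ring, we give each such passage its own route to open territory. We then assemble new districts along these routes.

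*Proof.* **Step 1: Choosing inner rectangles.** For each cell $c$, block the requests $(v,2^i)$, where $v$ is a corner of $c$ and $1\le2^i\le r$. Let $\kappa_c$ be one plus the size of the blocking set. Each test rectangle is relevant to at most $C$ cells, so Lemma A.4 gives
$$\sum_c\kappa_c^2\le C(\ell^4+\ell M^4)D\le M^5D.$$

Call a cluster *good* if it contains a district and its cells satisfy $\sum\kappa_c^2\le M^{13}L^2$. At most $\eta D/L^2$ clusters violate this inequality. Clusters without districts lie in the remainder. Hence the clusters that are not good contain $O(\eta D)$ cells.

In each good cluster, one of the rings $W+2,\dots,2W+1$ satisfies
$$\sum_{c\in\text{ring}}\kappa_c^2\le M^{13}L^2/W=M^{112}. \tag{4}$$
Let the *inner rectangle* $I$ consist of this ring and everything inside it. The next ring outward is the *collar*. Both lie in the core.

A *finger* is a component of the restriction $F[I]$ that meets at least two cells and has an edge of $F$ leaving $I$. Choose one such edge for each finger, and call its outer endpoint the *port* of the finger. Different fingers have different ports.

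Suppose the chosen edge leaves cell $c$ at distance $a<r$ from the nearer corner of that side of $c$. The finger leaves $c$ through a different side, so its diameter is at least $a+1$. It therefore meets the blocking set of $c$, by the request with $2^i\le a+1<2^{i+1}$. Since fingers are disjoint, at most $\kappa_c-1$ chosen edges leave $c$.

A district that is not contained in an inner rectangle either contains a finger, or lies entirely in the chosen rings and the cells outside the inner rectangles. By (4) and the lower bound on district area, there are $O(\eta D)$ such districts.

**Step 2: Restoring the averages.** For a good cluster $B$, let $v_B\in\mathbb R^3$ record the number of districts contained in $I$, their seats, and their population divided by $P$. Its entries are $O(L^2)$. By Step 1 and $\eta$-completeness,
$$\sum_Bv_B=(D,S,S)+O(\eta D).$$
For a constant $C_2$ to be fixed in Step 6, take a vertex of the nonempty polytope
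$$\Bigl\{x\in[0,1]^{\text{good clusters}}:\ \sum_Bx_B(v_B,L^2)=C_2\eta\sum_B(v_B,L^2)\Bigr\}.$$
It has at most four fractional coordinates. Discard the clusters with $x_B=1$, and call the other good clusters *active*. Since $L^2\le\eta D$,
$$(D,S,S)-\sum_{B\text{ active}}v_B=C_2\eta\,(D,S,S)+O(\eta D), \tag{5}$$
where the implied constant does not depend on $C_2$.

We keep the districts contained in the inner rectangles of active clusters. Let $\Omega$ be the complement of these rectangles. It consists of $O(\eta D)$ cells. From now on, inner rectangles and collars are those of active clusters.

**Step 3: Building tracks.** Let $C_1$ be a large integer, also to be fixed in Step 6. Consider a cell on the top side of $I$. The other sides are treated by rotation. Choose coordinates in which the top row of $I$ is $y=0$ and the cell has columns $a\le x<b$. List $a$ and the columns of the ports above this cell, without repetition, as
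$$a=x_1<x_2<\dots<x_k<b.$$
Then $k\le\kappa_c\le M^{56}$. We construct $k$ disjoint paths, called *lanes*, from the points $(x_j,1)$ through the $C_1k$ cells above. The construction applies river routing (Dolev et al., 1981) at successive scales.

Let $g=2^q$ be the largest power of two with $kg\le r/4$, or let $g=1$ if there is none. In both cases $g\ge r/(8k)$. Put $x_j^0=x_j$ and $y_0=1$. For $1\le i\le q$, put
$$\lambda_i=\frac{2^i-1}{g-1},\qquad x_j^i=\bigl\lfloor(1-\lambda_i)x_j+\lambda_i\{a+(j-1)g\}\bigr\rfloor,\qquad y_i=1+(k+1)(2^i-1).$$
These definitions give
$$x_{j+1}^i-x_j^i\ge2^i,\qquad b-x_k^i\ge2^i,\qquad|x_j^{i+1}-x_j^i|\le Ck2^i,\qquad2^i\le y_i\le r/2.$$

In *stage* $i<q$, lane $j$ runs from $(x_j^i,y_i)$ to $(x_j^{i+1},y_{i+1})$. It runs vertically except for one horizontal segment. That segment lies in row $y_i+(k+1-j)2^i$ if the lane moves right, and in row $y_i+j2^i$ otherwise. In the final stage $q$, the lane continues vertically. Lane 1 is vertical throughout.

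Take vertices on lanes $j<j'$, one of them in stage $i$, whose heights differ by less than $2^{i-1}$. Their columns differ by at least $2^i$, as the following cases show. The neighboring stages have no horizontal segments at these heights.

* If both lanes move right, lane $j'$ turns at least $2^i$ rows before lane $j$.
* If neither moves right, lane $j$ turns at least $2^i$ rows before lane $j'$.
* If exactly one moves right, their entire horizontal ranges are at least $2^i$ apart.

In stage $q$ the separation is immediate.

Make each lane into a track. Its first seed is its portion in the collar. In each later cell, its seed consists of the $\lceil g/2\rceil$ columns starting at $x_j^q$, restricted to the rows used by a standard seed. The portions of the lane between seeds are the connectors, and the track ends at its last seed. We count the later seeds as part of stage $q$. The track then has the following property.

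(∗) Every vertex in stage $i$ is at distance at least $2^{i-1}$ from the other $k-1$ tracks, from the half-plane $x\ge b$, and from the half-plane $y\le0$.

Place a standard track in the rest of this column of cells, up to the side of the cluster. It has at least $W-C_1k\ge C_1$ cells. Place standard tracks also in the columns of cells of the four corner blocks outside $I$, and in the columns of cells of every inactive cluster.

Every cell of $\Omega$ now contains a seed. Since $g\ge r/(8k)$, the seeds of every track contain at least $(C_1-1)r^2/48$ vertices in total.

**Step 4: Cutting the forest.** Use $O(1)$ requests per cell to make every piece meeting $\Omega$ have diameter less than $r/10$. In addition, cover stage $i$ of each lane track by requests with $s=2^{i-1}$. One lane needs $O(k)$ requests for each stage $i<q$, and $O(kr/g)=O(k^2)$ requests for stage $q$. Thus the lanes above one cell need $O(k^2\ell+k^3)$ requests.

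By (4), the lanes of a cluster need $O(M^{168})$ requests, while $\eta L^2=M^{172}$. There are therefore $O(\eta D)$ requests in all. By Lemma A.4, cutting along them deletes at most
$$C\bigl(\eta D\ell+\sqrt{\eta D\cdot M^4D}\bigr)\le CD/M^2 \tag{6}$$
edges.

A piece meeting a standard track stays in the cells of that track. By (∗), a piece meeting a lane track misses $I$, the other lane tracks above the same cell, those above cells to the right, and those on the other sides of $I$. Lanes in different clusters are more than $r$ apart. Hence no piece meets two tracks.

Apply Lemma A.5 with $\Omega'$ equal to $\Omega$ minus the collars. The resulting set $U$ is disjoint from all inner rectangles.

**Step 5: Assigning the other vertices.** Each component of $F-U$ is a union of pieces and lies in an inner rectangle and its collar. Some of these components are the kept districts. Call any other component a *stump* if it contains a finger, and a *scrap* otherwise. By Definition 3.1(3), a stump has population at most $d^+P^+$.

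A scrap has no edge between two cells of $I$, since such an edge would belong to a finger. It also has no edge between two collar cells that are both non-corner cells, since such an edge has an endpoint on some lane 1. Thus a scrap lies in a $2\times2$ block of cells. By (2) it is not a whole district. It is not the whole remainder either, since it lies in a core. It is therefore adjacent to $U$, and we add it to an adjacent tile.

The enlarged tiles lie within distance $15r$ of their cells. By (2), each has population at most $\varepsilon P/4$. The kept districts, the stumps and the tiles now partition $V$.

**Step 6: Forming the new districts.** For each stump, choose one of its fingers. The first tile of the track starting at that finger's port is adjacent to the stump. Add tiles from this track in order, possibly none, until the population is at least $d^+P^-$. The result is a balanced district with $d^+$ seats. It takes population at most $2KP$ from the track. By taking $C_1$ large, we ensure that the unused tiles of every track have total population at least any prescribed constant multiple of $P$.

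Let $D'$, $S'$ and $Y'$ be the districts, seats and population still to be allocated. By (4), there are $O(\eta D)$ stumps, with a constant independent of $C_2$. Hence (5) gives
$$(D',S',Y'/P)=C_2\eta\,(D,S,S)+O(\eta D).$$
Fix $C_2$ so large that $D'$ and $S'$ are positive and
$$|Y'/S'-P|\le\varepsilon P/4,\qquad|S'/D'-S/D|\le\varepsilon/2.$$

Let $Y'_j$ be the unused population of track $j$. By rounding partial sums, choose integers $k_j$ and $s_j$ within 1 of $D'Y'_j/Y'$ and $S'Y'_j/Y'$, with sums $D'$ and $S'$. If $d^-=d^+$, then $S'=d^+D'$, and we take $s_j=d^+k_j$ instead. For $C_1$ large, the rounding errors are so small relative to $k_j$ and $s_j$ that Lemma A.6 applies to every track.

This produces exactly $D$ balanced districts with $S$ seats, each a connected union of pieces. Join the pieces within each district. Since $F$ has at most $D+1$ components, the number of added edges exceeds the number of deleted edges by at most one. All but $O(\eta D)$ districts are shared with $F$. By (6), the two forests are close.

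The construction uses only minimum vertex cuts, a vertex of a polytope with four equality constraints, and graph searches. It takes polynomial time. ∎

### A.6 Proof of Locality

**Proposition A.3 (Restriction).** *Every regular plan forest is close to an $\eta/2$-complete partial forest of $G$.*

*Proof.* Keep the districts contained in cores. Any other district either lies within the first $W+1$ rings of the clusters, or crosses ring $W+1$ of some cluster. By area, there are $O(DW/L)=O(D/M^9)$ districts of the first kind. Those of the second kind are disjoint, and all of them meet a blocking set for $O(D/L)$ requests with $s=r$. By Lemma A.4, their number is also $O(D/M^9)$.

The vertices outside the cores induce a connected graph. The districts that were not kept all meet this graph, and together they cover it. Join them into one remainder using only edges of this graph. The restrictions to the cores are unchanged, so Definition 3.1(3) holds. The lost fractions of districts, seats and vertices are $O(M^{-9})$, and hence at most $\eta/2$. ∎

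*Proof of Theorem 3.2.* A forest close to a given one is determined by the changed edges and the changed labels. The number of possibilities is at most
$$\exp\{CD(\ell+\log M)/M^2\}\le e^{D/(4M)}. \tag{7}$$
Between close forests, both $J$ and $h$ change by at most $CAD/M^2\le D/(4M)$.

The traces determine the weight and type of a partial forest. By Corollary A.1, the total weight of the $\alpha$-complete partial forests of $G$ with $h\ge t$ is therefore within a factor $e^{D/(4M)}$ of $\tau(G)z_\alpha(t)$.

For the first inequality, apply Proposition A.3 to the regular plan forests with $h\ge t$. For the second, apply Proposition A.2 to the regular $\eta$-complete partial forests with $h\ge t$. In each case, (7) bounds the number of preimages, and Lemma A.3 bounds the contribution of the irregular forests. ∎

### A.7 Proof of Theorem 3.1

First suppose that $D\ge M^{190}$.

**Local estimates.** A forest $F$ with $k+1$ components is contained in $\tau(B/F)$ spanning trees of $B$. Hence $\hat z_B(u)$ is unbiased for $z_B(u)$, and independence gives $\mathbb E\hat z(t)=z_\eta(t)$. Since $k_B\le CL^2$ and $|B|\le CL^2m^2$, every importance weight is at most $e^{ML^2}$. Each cluster has at most $e^M$ possible types.

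Call a type *rare* in $B$ if $z_B(u)<e^{-M^{13}L^2}$. Let $\mathcal G$ be the event that $\hat z_B(u)\ge z_B(u)/2$ for all clusters and all types that are not rare. The Chernoff bound gives
$$\Pr(\mathcal G^c)\le|V|e^M\exp\{-Ne^{-M^{13}L^2-ML^2}/8\}\le e^{-M|V|}.$$

**Lower bound.** Let $b\le CD/L^2$ be the number of clusters, and consider the terms of $z_{\eta/2}(t+D/M)$. Those with more than $D/(M^9L^2)$ rare types contribute at most
$$e^{Mb}\,e^{ML^2b}\,e^{-M^4D}\le e^{-M^3D}.$$

In every other term, replace the rare types by the type with no districts, for which $z_B=1$. This removes $O(D/M^9)$ districts and does not decrease the term. The new total is $\eta$-complete and has $h\ge t$. Each new term arises at most $e^{Mb}$ times, and $(2e^M)^b\le e^{D/M}$. On $\mathcal G$, Theorem 3.2 now gives, for all $t$,
$$\hat z(t)\ge e^{-D/M}\bigl\{z_{\eta/2}(t+D/M)-e^{-M^3D}\bigr\}\ge e^{-2D/M}z(t+2D/M)-2e^{-M^3D}. \tag{8}$$

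**Upper bound.** It suffices to consider integers $t\in[0,AD]$ when comparing $\hat z$ with $z_\eta$. By Markov's inequality and Theorem 3.2, outside an event of probability $(AD+1)e^{-D/M}<0.005$ we have, for all $t$,
$$\hat z(t)\le e^{D/M}z_\eta(t)\le e^{2D/M}\bigl\{z(t-D/M)+e^{-M^3D}\bigr\}. \tag{9}$$

Both $z$ and $\hat z$ are constant on $t\le0$, and $z(0)\ge e^{-M^2D}$. Thus (8) implies $\hat z(0)\ge e^{-3D/M}z(0)$, and (9) implies $\hat z(0)\le e^{3D/M}z(0)$. Dividing (8) and (9) by $\hat z(0)$ proves part (a), since $M\ge10A/\delta$.

**Sampling.** On $\mathcal G$, we have $\hat z(0)\ge e^{-3D/M}z(0)$. The total importance weight of the draws with a given trace, divided by $N$, has expectation $e^{-J}\tau(B^*)/\tau(B)$, where $J$ is the score of that trace. Given the traces, Step 5 chooses uniformly among $\tau(G^*)$ forests. By independence and Corollary A.1, every $\eta$-complete partial forest $F$ satisfies
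$$\Pr(\mathcal G,\ \text{Step 5 draws }F)\le e^{4D/M}e^{-J(F)}/Z.$$
By Lemma A.3 and Proposition A.1, the probability of returning no plan is at most $\Pr(\mathcal G^c)+e^{4D/M+M^2D-M^3D}<0.01$.

Apply (7) and the bound on the change in $J$, and sum over the plan forests of $\xi$. This gives
$$\Pr(\text{the output is }\xi)\le e^{5D/M}\pi(\xi)+e^{-M|V|}.$$
Moreover, $\pi(\xi)\ge e^{-2AD}K^{-D}4^{-|V|}\ge e^{-M|V|}$. Conditioning on success therefore gives $\nu(\xi)\le3e^{5D/M}\pi(\xi)\le e^{\delta D}\pi(\xi)$, which is part (b).

**Few districts.** Suppose that $D<M^{190}$. Make $N$ draws by taking a uniform spanning tree of $G$, deleting $D-1$ uniform edges, and labeling the components uniformly. Give a draw the weight
$$\omega(F)=\mathbf 1\{F\text{ is a plan forest}\}\,e^{-J(F)}\binom{|V|-1}{D-1}\frac{d^D}{\tau(G/F)}\le e^{MD}.$$
The sample mean of $\omega\,\mathbf 1\{h\ge t\}$ is unbiased for $z(t)$. By Hoeffding's inequality, with probability at least $0.99$ all these means have error at most $e^{-M^3D}$. Together with Proposition A.1, this proves (a).

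For (b), accept each draw with probability $\omega e^{-MD}$, and return the first accepted plan. Its law is exactly $\pi$. Each draw is accepted with probability at least $e^{-2M^2D}$, so $N$ draws suffice.

In both cases, the running time is polynomial in $|V|$, $A$ and $N$, which gives the stated bound. ∎

### A.8 Proof of Corollary 4.1

Let $Z_\beta$ be the normalizing constant of $\pi_\beta$, and let $\psi(\beta)=D^{-1}\log Z_\beta$. This function is convex, and $\psi'(\beta)=\mathbb E_{\pi_\beta}h/D\in[0,A]$. Put $a=\delta^2/(4A)$ and $\delta'=a\delta/16$. Use Theorem 3.1, with score bound $3A$, to estimate $\psi$ within $\delta'$ at $\beta-a$, $\beta$ and $\beta+a$. With probability at least $0.97$, convexity gives
$$\frac{\hat\psi(\beta)-\hat\psi(\beta-a)-2\delta'}a\le\psi'(\beta)\le\frac{\hat\psi(\beta+a)-\hat\psi(\beta)+2\delta'}a .$$
On the same event, this interval has length at most $\psi'(\beta+a)-\psi'(\beta-a)+\delta/2$. The integral of $\psi'(\beta+a)-\psi'(\beta-a)$ over $[-1,1]$ is at most $2aA=\delta^2/2$. This difference therefore exceeds $\delta/2$ only on a set of measure at most $\delta$. Multiplying the interval by $D$ completes the proof. ∎

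### A.9 Proof of Theorem 4.1

We reduce from 3-Partition (Garey and Johnson, 1979). Given positive integers $a_1,\dots,a_{3k}$ with sum $kb$, it is NP-complete to decide whether they can be divided into $k$ groups of sum $b$. We may assume that $k$ is large.

**The map.** Set $w=100k^5$ and $P=100w$, so that $P^-=95w$ and $P^+=105w$. Take an $n\times n$ grid with $D=n^2/P$, where $n\ge P^2$ is a multiple of $1000kw$. Tile its bottom $n/P$ rows, which contain $D$ vertices, by *bricks* with $5k$ rows and $40w$ columns.

Select $g\ge D/(CP^2)$ bricks at pairwise distances greater than $P^+$. Choose $n$ polynomially large in $k$ so that $g>2D^{1-\gamma}$. In each selected brick, place item $i$ in row $2k$ and column $20k^2i$.

Give every vertex margin $-1$, and add $a_iP^-/(b-1/2)$ at each copy of item $i$. The margins may be rescaled to lie in $[-1,1]$. A district with positive margin must contain items of total value at least $b$. Conversely, a district with exactly $P^-$ vertices and items of total value $b$ has positive margin.

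**Negative instances.** No district meets two selected bricks. If the required division does not exist, each selected brick supplies at most $k-1$ winning districts. Hence $h\le g(k-1)$ for every plan.

**Positive instances.** We divide the first $19w$ columns of each selected brick into $k$ districts of size $P^-$, with district $j$ containing the items of group $j$. The idea of bending parallel strips through prescribed points is that of Pach and Wenger (2001).

In each column, choose a *profile* of integers $0=b_0<b_1<\dots<b_k=5k$, and give rows $b_{j-1}+1,\dots,b_j$ to district $j$. The districts are connected if successive profiles differ in at most one coordinate, and by at most 1. Any two profiles are joined by at most $10k^2$ such moves. For every $j$, some profile assigns row $2k$ to district $j$.

We can therefore start from $b_j=5j$, assign every item correctly, and return to this profile within $80k^3$ columns. The accumulated sum of $b_j-5j$ has absolute value at most $400k^4$. Cancel these sums one coordinate at a time by holding $b_j=5j\pm1$. This needs at most $401k^5$ further columns. Use $b_j=5j$ in the rest of the $19w$ columns. Every district then has exactly $95w=P^-$ vertices.

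Divide the last $21w$ columns of each selected brick into $k$ horizontal districts of size $P^+$. Divide every other brick into $2k$ rectangles of size $P$. Every plan that extends these districts has $h=gk$.

Let $G'$ be the grid above the bricks. It satisfies Assumption 2.1 with the same $P$ and $m$. By Proposition A.1 with $A=1$, its plans have total weight at least $\tau(G')e^{-C\ell^2D}$. A spanning tree of $G$ restricts to a forest of $G'$ with at most $n$ components, and $G$ has at most $4D$ other edges. Thus
$$\tau(G)\le\tau(G')\,n^{2n}\,2^{4D}\le\tau(G')e^{CD}.$$
Since $Z\le\tau(G)(em^2)^D$, it follows that $p(gk)\ge e^{-C\ell^2D}$.

**Distinguishing the cases.** Evaluate (1) at $t=gk-g/2$, and recall that $\delta D<g/2$. A negative instance gives $\hat p(t)\le e^{-AD}$. A positive instance gives
$$\hat p(t)\ge e^{-\delta D-C\ell^2D}-e^{-AD}>2e^{-AD},$$
because $A=\lceil\log|V|\rceil^3$ and the grid is large. The map has size polynomial in the input, which completes the reduction. ∎
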